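# Unsafe Probabilities for Discrete-Time Systems with Gaussian Noise: Collapse of a Moment-SOS Hierarchy and the Limits of Its Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller, Tacchi, Henrion and Sznaier estimate the worst-case probability of reaching an unsafe set by a hierarchy of sum-of-squares (SOS) programs posed on compact sets. This paper proves that, for every discrete-time polynomial system with Gaussian noise, their hierarchy converges to the *integer part* of that probability. For additive noise and quadratic state bounds, the dynamics drop out of the program at an explicit finite order.

We then determine how well the hierarchy can be repaired. Consider nondegenerate Gaussian noise, and two additive noises that are respectively quadratic and cubic in Gaussian variables. If the unsafe set has interior, every valid bound that uses the generator only on polynomials of degree $2k$ has an error of order at least $k^{-1/2}$, $1/\log k$ and $1$ in these three cases, at every initial point outside the unsafe set. Globally SOS barriers attain these rates under regularity conditions on the sets and the initial data. Truncating the noise restores convergence for all polynomial systems.

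## 1 Introduction

The safety of a stochastic system can be measured by the probability $P^*$ that it reaches an unsafe set $X_u$ within a given time. Barrier functions bound this probability through a supermartingale inequality [2, 3]. Miller, Tacchi, Henrion and Sznaier [1] optimize over polynomial barriers of degree $2k$, with all constraints imposed inside a compact state set $X$. They state that the resulting values $d_k$ decrease to $P^*$. Their framework is meant to cover stochastic differential equations, Lévy processes and discrete-time systems, and their discrete-time example has Gaussian noise.

This paper determines how far that statement can hold for discrete-time polynomial systems driven by Gaussian variables, over Archimedean semialgebraic sets. Its contributions are:

1. **A zero-one law.** The values $d_k$ converge to $\lfloor P^*\rfloor$. Whenever $0<P^*<1$, they eventually cease to be upper bounds. This happens in the example of [1].
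2. **The order of collapse.** Suppose that one coordinate has additive noise of size $\sigma$, and that quadratic constraints bound $X$ and confine this coordinate to $[-R,R]$. From an explicit order $k^*\sim R^2/(4\sigma^2)$ onward, the program is equivalent to one without dynamics. This threshold is sharp to within one order.
3. **Sharp limits on repairs.** For three noise classes of degrees one, two and three in the Gaussian variables, valid bounds built from the degree-$2k$ generator have errors of order at least $k^{-1/2}$, $1/\log k$ and $1$. This holds at every point of $X\setminus X_u$ whenever $X_u$ has interior. A globally SOS hierarchy matches these rates for regular sets and initial data.
4. **A way past these limits.** A program of the same size with truncated noise moments always converges to $P^*$. In the first two classes, under the same regularity, its error is $O(k^{-\theta})$ for every $\theta<2/3$.

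Besides [1], the two closest works are [4] and [5], and both control the barrier outside $X$. Mazouz, Laurenti and Lahijanian [4] prove that time-varying, globally SOS barriers give valid safety bounds. Our first repair adapts their program. Xue [5] proves completeness of SOS barriers for infinite-horizon reach-avoid verification when all one-step successors lie in a compact set, which excludes Gaussian noise. Convergence rates for other hierarchies appear in [6] for compact moment problems and in [7] for static optimization with a Gaussian reference measure.

For one step in one dimension, the three rates reflect classical facts about Hermite weights [8, 9], the weight $e^{-|y|}$ [10], and the cube of a normal variable [11]. Here they are proved for multistep nonlinear systems in any dimension, with SOS certificates. The proofs borrow band-limited smoothing followed by Taylor expansion from [12], the complex-analytic treatment of exponential weights from [13], and the use of Chebyshev coefficients from [14]. Approximating non-polynomial sums of squares is also the approach of [15].

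Section 2 fixes notation. Section 3 identifies the limit of the hierarchy and its order of collapse. Section 4 gives the lower bounds and the repaired programs. Section 5 treats two examples, and Section 6 concludes. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The indicator of a set $K$ is $I_K$, and the mass of a measure $\mu$ is $|\mu|$. Positive constants $c,C$ may depend on the problem but not on the order $k$. A quantity is *negligible* if it is $O(k^{-A})$ for every $A$.

The monic Hermite polynomials of the standard normal law are $\mathrm{He}_k$. The largest zero $h_k$ of $\mathrm{He}_k$ increases with $k$. It is the top eigenvalue of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. Comparing the last $j\times j$ block with a constant tridiagonal matrix, and bounding row sums, gives
$$2\sqrt{k-j+1}\,\cos\frac{\pi}{j+1}\le h_k\le 2\sqrt{k-1},\qquad 1\le j\le k. \tag{1}$$

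### 2.2 Stochastic Processes

We study systems $x_{t+1}=f(x_t,\lambda_t)$ in $\mathbb R^n$ with independent, identically distributed $\lambda_t\in\mathbb R^m$. The transition operator and the generator are
$$\mathcal Pv(x)=\mathbb E\,v(f(x,\lambda)),\qquad \mathcal Lv(t,x)=\mathbb E\,v(t+1,f(x,\lambda))-v(t,x).$$

### 2.3 Sum-of-Squares Methods

The cone of SOS polynomials is $\Sigma[x]$. For $K=\{x: g_i(x)\ge0\ \forall i\}$, the cone $\Sigma[K]$ consists of the polynomials $\sigma_0+\sum_i\sigma_ig_i$ with all $\sigma_i$ SOS. The subscript $\le2k$ bounds the degree of each term. The interval $[0,T]$ is described by $t(T-t)\ge0$.

The set $K$ is *Archimedean* if $R_0^2-|x|^2\in\Sigma[K]$ for some $R_0$. By Putinar's theorem [16], every polynomial that is positive on such a $K$ belongs to $\Sigma[K]$.

## 3 Collapse of the Unsafety Hierarchy

### 3.1 Problem Statement

Trajectories stop when they enter $X_u$, leave $X$, or reach time $T$. The probability of unsafety from state $x$ at time $t$ is $V_t(x)$, where
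$$V_T=I_{X_u},\qquad V_t=I_{X_u}+I_{X\setminus X_u}\,\mathcal PV_{t+1}. \tag{2}$$
As in [1], there are two objectives. The *worst-case problem* uses $J(p)=\sup_{X_0}p$. The *averaged problem*, which produces risk contours, uses $J(p)=\int p\,d\mu_0$ for a probability measure $\mu_0$ on $X$. In both, $P^*=J(V_0)$.

Let $\tilde k=k\max(1,\deg_xf)$, which for Gaussian noise is the dynamics degree of [1]. The order-$k$ program of [1] has the constraints
$$v\in\Sigma[[0,T]\times X]_{\le2k},\qquad v-1\in\Sigma[[0,T]\times X_u]_{\le2k},\qquad -\mathcal Lv\in\Sigma[[0,T]\times X]_{\le2\tilde k}. \tag{3}$$
In the worst-case problem, $d_k$ is the infimum of $\gamma$ subject to (3) and $\gamma-v(0,\cdot)\in\Sigma[X_0]_{\le2k}$. In the averaged problem, $d_k$ is the infimum of $\int v(0,\cdot)\,d\mu_0$ subject to (3).

### 3.2 Assumptions

The following assumptions hold unless stated otherwise.

- **A1.** The sets $X$ and $X_0,X_u\subseteq X$ are nonempty and Archimedean, and $T\ge1$ is an integer.
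- **A2.** The map $f$ is polynomial in $(x,\lambda)$.
- **A3.** The noise $\lambda$ is a standard Gaussian vector.

### 3.3 Limit of the Hierarchy

Define
$$X^\flat=\{x\in X: f(x,\lambda)\in X\text{ almost surely}\},$$
and let $V^\flat_t$ solve (2) with $X^\flat\setminus X_u$ in place of $X\setminus X_u$. This recursion discards a trajectory as soon as it has any chance of leaving $X$ in the next step.

**Theorem 3.1.** *Under A1 and A2, for any noise with finite moments of all orders, $\lim_k d_k=J(V_0^\flat)$.*

**Corollary 1.** *Under A1–A3, $\lim_kd_k=\lfloor P^*\rfloor$ in the worst-case problem. In the averaged problem, $\lim_kd_k=\mu_0\{V_0=1\}$, and asymptotically optimal risk contours $v(0,\cdot)$ converge in $L_1(\mu_0)$ to the indicator of $\{V_0=1\}$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Appendix A.1 of [1] places the law of the stopped state inside $X$. A discrete-time trajectory can overshoot $X$, and (3) allows $v$ to be negative where it lands. Theorems 3.1 and 4.1 of [1], which together give $d_k\to P^*$, therefore need a hypothesis such as the absence of overshoot. That hypothesis excludes the discrete-time example of [1]. Processes with continuous paths do not overshoot.

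### 3.4 Collapse at a Finite Order

**Theorem 3.2.** *Suppose that some coordinate of $f$ has the form $f_i=b(x)+\sigma\lambda_1$ with $\sigma>0$. Suppose also that, for some $R,R_0>0$,*
$$R^2-x_i^2\in\Sigma[X]_{\le2}\cap\Sigma[X_u]_{\le2},\qquad R_0^2-|x|^2\in\Sigma[X]_{\le2}.$$
*Let $k^*=\min\{k\ge2:\sigma h_k>R\}$. For $k\ge k^*$, a polynomial $p$ equals $v(0,\cdot)$ for some $v$ satisfying (3) if and only if*
$$p\in\Sigma[X]_{\le2k},\qquad p-1\in\Sigma[X_u]_{\le2k}. \tag{4}$$
*If $k$ is also at least the degree of every constraint of $X_u$, then $d_k=0$ for $\mu_0=\delta_{x_0}$ and every $x_0\in X\setminus X_u$.*

*Proof.* See Appendix B. ∎

The conditions (4) involve neither $f$ nor $T$. By (1), $k^*=(1+o(1))R^2/(4\sigma^2)$ as $\sigma/R\to0$. Section 5.2 shows that $k^*$ cannot be replaced by $k^*-2$.

Unbounded jumps cause the same failure in continuous time, however rare they are.

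**Proposition 3.3.** *Assume A1, and use in (3) the generator*
$$\mathcal Lv=\partial_tv+b\cdot\nabla v+\tfrac12\operatorname{tr}(a\nabla^2v)+\int\big(v(t,x+z)-v(t,x)-z\cdot\nabla v(t,x)\big)\,\nu(dz),$$
*with its dynamics degree $\tilde k\ge k$ from [1]. Suppose that $a,b$ are polynomial in $x$, that $\nu$ has unbounded support, and that $\int|z|^j\,d\nu<\infty$ for all $j\ge2$. If $\mu_0=\delta_{x_0}$ with $x_0\in X\setminus X_u$, then $d_k=0$ for all large $k$.*

*Proof.* See Appendix B. ∎

## 4 Valid Semidefinite Programs and Their Limits

### 4.1 Noise Classes and Regularity

Fix a closed cube $B$ whose interior contains $X$. We consider three classes of systems, where $b$ and $G$ are polynomial and $\sigma>0$.

| Class | Dynamics | Rate $r_k$ |
|---|---|---|
| N1 | $f=b(x)+G(x)\lambda$, with $GG^\top\succ0$ on $B$ | $k^{-1/2}$ |
| N2 | $f_i=b_i(x)+\sigma(\lambda_{i1}\lambda_{i2}+\lambda_{i3}\lambda_{i4})$ for all $i$ | $1/\log k$ |
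| N3 | $f_i=b_i(x)+\sigma\lambda_i^3$ for all $i$ | $1$ |

In N2, each noise coordinate has the Laplace density $e^{-|y|/\sigma}/(2\sigma)$.

The rate statements use the following further assumptions.

- **A4.** The set $X_u$ has nonempty interior.
- **A5.** Each $K\in\{X_0,X_u,X\}$ satisfies $\operatorname{dist}(x,K)\le C\max_i(-g_i(x))_+$ on $B$.
- **A6.** In the worst-case problem, $X_0\subset\operatorname{int}(X)\setminus X_u$. In the averaged problem, $\mu_0$ has a bounded density and $\mu_0(X\setminus X_u)>0$.

Assumption A5 holds for affine constraints, and for concave constraints with a strictly feasible point.

### 4.2 Lower Bound

**Theorem 4.1.** *Assume A1–A4, with $f$ in N1, N2 or N3. There is $c>0$ such that, for all large $k$, some Markov kernel $\mathcal Q$ from $X$ to $\mathbb R^n$ has these properties:*

1. *It maps polynomials to polynomials, and $\mathcal Qv=\mathcal Pv$ whenever $\deg v\le2k$.*
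2. *Its density lies between $1/2$ and $3/2$ times the density of $\mathcal P$.*
3. *Its probability of unsafety from every $x\in X\setminus X_u$ is at least $V_0(x)+c\,r_k$.*

*In class N3, one kernel works for all $k$.*

*Proof.* See Appendix C. ∎

Consider any method that sees only the sets, the horizon, and the action of $\mathcal P$ on polynomials of degree at most $2k$. It cannot distinguish $\mathcal P$ from $\mathcal Q$. If its output is an upper bound for every kernel consistent with these data, its error is at least $c\,r_k$. This covers any redundant constraints derived from the same data, a direction proposed in the conclusion of [1].

### 4.3 Globally SOS Program

Following [4], take one polynomial for each time step and require
$$v_t\in\Sigma[x]_{\le2k},\quad v_t-1\in\Sigma[X_u]_{\le2k}\quad(t\le T),\qquad v_t-\mathcal Pv_{t+1}\in\Sigma[X]_{\le2\tilde k}\quad(t<T). \tag{5}$$
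Let $D_k$ be the optimal value when the objective of Section 3.1 is applied to $v_0$.

**Theorem 4.2.** *Under A1–A3, $D_k\ge P^*$. Moreover:*

1. *If $f$ has degree at most two in $\lambda$, then $D_k\to P^*$.*
2. *Under A4–A6, in each class N1–N3, $c\,r_k\le D_k-P^*\le C\,r_k$ for all large $k$.*

*Proof.* See Appendix D. ∎

Class N3 shows that the degree restriction in the first statement is sharp.

### 4.4 Truncated-Noise Program

Let $E_k$ be the event $\|\lambda\|_\infty\le\log k$. Define $\widehat D_k$ by replacing $\mathcal Pv_{t+1}(x)$ in (5) with the polynomial
$$\mathbb E\big[v_{t+1}(f(x,\lambda))\,I_{E_k}\big]+\operatorname{Prob}(E_k^c).$$
Truncated moments carry information that Theorem 4.1 withholds.

**Theorem 4.3.** *Under A1–A3, $\widehat D_k\ge P^*$ and $\widehat D_k\to P^*$. Under A4–A6, in classes N1 and N2, $\widehat D_k-P^*=O(k^{-\theta})$ for every $\theta<2/3$.*

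*Proof.* See Appendix D. ∎

### 4.5 Computational Complexity

Both repaired programs have Gram matrices of size at most $\binom{n+\tilde k}{n}$. Under A1–A6, program (5) reaches accuracy $\eta$ at order $\Theta(\eta^{-2})$ in N1 and $\exp(\Theta(1/\eta))$ in N2. In N3, it never reaches a sufficiently small $\eta$. The truncated program needs order at most $\eta^{-3/2-o(1)}$ in N1 and N2.

## 5 Examples

### 5.1 The Discrete-Time Example of [1]

Section 5.3 of [1] considers
$$x_+=\begin{bmatrix}-0.3x_1+0.8x_2+x_1x_2\lambda/4\\ -0.9x_1-0.1x_2-0.2x_1^2+\lambda/40\end{bmatrix}$$
with $T=10$, $X=[-1.5,1.5]^2$, and
$$X_u=\{g\ge0,\ x_1+x_2\ge1\},\qquad g=0.16-(x_1-0.8)^2-(x_2-0.2)^2.$$
Let $X_0$ be the disk of radius $0.4$ around $(-1,0)$. The values reported at orders $3$ to $6$ are $0.9801$, $0.7054$, $0.5225$ and $0.4017$. Every point of $X_0$ can leave $X$ in one step, so $P^*<1$. By Corollary 1, the hierarchy converges to zero.

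The true probability is positive. From $(-0.8,0.34)\in X_0$, the next state is
$$(0.512-0.068\lambda,\ 0.558+0.025\lambda).$$
It lies in the convex set $X_u$ at $\lambda=-4$ and $\lambda=-1$, and hence in between. Thus $P^*>0.158$.

Now describe $X$ by the constraints $1.5^2-x_i^2\ge0$. The identity
$$1.5^2-x_2^2=2g+2(x_1-0.8)^2+(x_2-0.4)^2+1.85$$
shows that Theorem 3.2 applies with $R/\sigma=60$. Taking $j=26$ in (1) gives $h_{940}>60$. From order $940$ onward, the hierarchy returns exactly zero at every initial point outside $X_u$.

One such point is $(-0.5,0.9)$. Its successor $(0.87-0.1125\lambda,\ 0.31+0.025\lambda)$ lies in $X_u$ whenever $|\lambda|\le2$, so its probability of unsafety exceeds $0.95$.

Both probability estimates use only the first step, so they do not depend on how later exits are treated. We do not claim that the low-order values printed in [1] lie below $P^*$. By Theorem 4.2, program (5) converges to $P^*$ on this example.

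### 5.2 Sharpness of the Threshold

Take $x_+=\sigma\lambda$, $X=\{R^2-x^2\ge0\}$, $X_u=\{R^2-x^2\ge0,\ x\ge0\}$ and $\mu_0=\delta_{-R/2}$. Then $P^*=a+\dots+a^T$, where $a=\operatorname{Prob}[0\le\sigma\lambda\le R]<1/2$.

If $1\le k\le k^*-2$, then $\sigma h_{k+1}\le R$. The $(k+1)$-point Gauss–Hermite rule for $\sigma\lambda$ therefore has all its nodes in $X$. It is exact in degree $2k$ and, by symmetry, gives $X_u$ mass at least $1/2$. Evaluating $\mathcal Lv\le0$ with this rule yields $v(t,\cdot)\ge1-2^{t-T}$ on $X$ by backward induction. Together with Theorem 3.2, this gives
$$d_k\ge1-2^{-T}>P^*\quad(k\le k^*-2),\qquad d_k=0\quad(k\ge k^*).$$
The hierarchy falls from a valid bound to zero within two orders.

## 6 Conclusion

For discrete-time polynomial systems with Gaussian noise, the hierarchy of [1] detects in the limit only whether unsafety is certain. Global nonnegativity restores validity. For regular problems in the three classes studied here, it achieves the best rate available from the degree-$2k$ generator, and truncated moments do strictly better. We have not determined the optimal exponent for the truncated program, or rates for rank-deficient noise.

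## Appendix A: Limit of the Hierarchy

### A.1 Proof of Theorem 3.1

If $v$ satisfies (3), backward induction gives $v(t,\cdot)\ge V_t^\flat$ on $X$, because successors of points of $X^\flat$ stay in $X$. Hence $d_k\ge J(V_0^\flat)$.

Fix $\gamma>J(V_0^\flat)$. By Putinar's theorem, it suffices to find a polynomial $v$ for which all four entries of
$$\big(\gamma-v(0,\cdot),\ -\mathcal Lv,\ v,\ v-1\big)\in C(X_0)\times C([0,T]\times X)^2\times C([0,T]\times X_u)$$
are strictly positive. In the averaged problem, the first entry is instead the number $\gamma-\int v(0,\cdot)\,d\mu_0$.

Suppose that no such $v$ exists. Separate this affine family from the open cone of positive tuples. We obtain nonnegative measures $(\nu_0,\mu,\mu_c,\mu_u)$, not all zero, with $\gamma|\nu_0|\le|\mu_u|$ and
$$\int v\,d(\mu+\mu_c+\mu_u)=\int v(0,\cdot)\,d\nu_0+\int\mathbb E\,v(t+1,f(x,\lambda))\,d\mu \tag{6}$$
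for every polynomial $v$. In the averaged problem, $\nu_0$ is a multiple of $\mu_0$.

Each side of (6) integrates $v$ against a positive measure on $\mathbb R^{1+n}$. The left measure is supported in a ball about the origin. Testing with $|(t,x)|^{2j}$ and letting $j\to\infty$ shows that the right measure is supported in the same ball. By the Weierstrass theorem, the two measures are equal.

In particular, the right measure lives on $[0,T]\times X$. This forces $\mu$ to live on $[0,T-1]\times X^\flat$. Moreover, (6) now holds for bounded Borel functions.

Apply it to $W(t,x)=V^\flat_{\lceil t\rceil}(x)$, which satisfies $\mathcal LW\le0$ on $[0,T-1]\times X^\flat$. We get
$$\gamma|\nu_0|\le|\mu_u|\le\int W\,d(\mu_c+\mu_u)\le\int V_0^\flat\,d\nu_0\le J(V_0^\flat)|\nu_0|.$$
Thus $\nu_0=0$. Taking $v=1$ and then $v=t$ in (6) shows that the other measures vanish too, a contradiction. ∎

### A.2 Continuous Majorants

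Let $\chi^j_K=(1-j\operatorname{dist}(\cdot,K))_+$, and set
$$U_T^j=\chi^j_{X_u},\qquad U_t^j=\max\big(\chi^j_{X_u},\ \chi_X^j\,\mathcal PU_{t+1}^j\big). \tag{7}$$
These functions are continuous, compactly supported and $[0,1]$-valued. By backward induction and dominated convergence, they decrease pointwise to $V_t$. Hence $V_0$ is upper semicontinuous and attains its maximum on $X_0$. Also $J(U_0^j)\to P^*$, by compactness of $X_0$ or by dominated convergence.

### A.3 Proof of Corollary 1

A bounded polynomial is constant. Under A3, it follows that $x\in X^\flat$ exactly when $f(x,\cdot)$ is constant with value in $X$.

For $t<T$ and $x\notin X_u$, the equality $V_t(x)=1$ forces $x\in X^\flat$. For such $x$, it holds exactly when $V_{t+1}=1$ at the deterministic successor. Backward induction gives $V_t^\flat=\lfloor V_t\rfloor$.

Both limits now follow from Theorem 3.1, since $V_0$ attains its maximum on $X_0$. The $L_1$ statement follows from $v(0,\cdot)\ge V_0^\flat$ on $X$. ∎

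## Appendix B: Collapse at a Finite Order

### B.1 A Hermite Certificate

**Lemma B.1.** *Let $k\ge2$, $0<\rho<h_k$ and $q(y)=\mathrm{He}_k(y)/(y^2-h_k^2)$. For $Y=s+\lambda_1$,*
$$\mathbb E\big[(Y^2-\rho^2)q(Y)^2\big]=(h_k^2-\rho^2)(k-2)!+S(s),$$
*where $S$ is an SOS polynomial of degree at most $2k-2$.*

*Proof.* Write $h=h_k$. The Christoffel–Darboux formula gives
$$(y+h)q(y)=\frac{(k-1)!}{\mathrm{He}_{k-1}(h)}\sum_{l<k}\frac{\mathrm{He}_l(h)\,\mathrm{He}_l(y)}{l!}.$$
All the coefficients are positive, because $h$ exceeds every zero of $\mathrm{He}_l$ for $l<k$. The polynomial $q$ has the parity of $k$, while $yq$ has the opposite parity. Therefore $q=\sum_lc_l\mathrm{He}_l$, with $c_l\ge0$ and $l\equiv k\pmod2$.

For a polynomial $A$, put $\bar A(s)=\mathbb EA(Y)$. Then $\overline{\mathrm{He}_l}(s)=s^l$, and Parseval's identity in the Hermite basis reads
$$\mathbb E[A_1(Y)A_2(Y)]=\sum_j\bar A_1^{(j)}(s)\,\bar A_2^{(j)}(s)/j!.$$
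It follows that $\mathbb E[\mathrm{He}_k(Y)q(Y)]$ is a nonnegative combination of the even powers $s^{k+l-2j}$. Since $q$ is monic of degree $k-2$, it also follows that $\mathbb E[q(Y)^2]-(k-2)!$ is SOS. The identity
$$(y^2-\rho^2)q^2=\mathrm{He}_k\,q+(h^2-\rho^2)q^2$$
completes the proof. ∎

### B.2 Proof of Theorem 3.2

Setting $t=0$ in (3) gives (4). Conversely, let $p$ satisfy (4). Apply Lemma B.1 with $\rho=R/\sigma$, and define
$$w(x)=(R^2-x_i^2)\,q(x_i/\sigma)^2,\qquad v(t,x)=p(x)+Mt^2w(x).$$
The first two constraints of (3) hold for every $M\ge0$.

By the lemma, $-\mathcal Pw=\epsilon_0+S_0(x)$, where $\epsilon_0>0$ and $S_0=\sigma^2S(b/\sigma)$ is SOS. Hence
$$-\mathcal Lv=(M\epsilon_0+p-\mathcal Pp)+Mt^2w+M\epsilon_0(t^2+2t)+M(t+1)^2S_0.$$
Since $t=(t^2+t(T-t))/T$, the last three terms belong to $\Sigma[[0,T]\times X]_{\le2\tilde k}$.

For the first term, telescoping gives $R_0^{2|\alpha|}-x^{2\alpha}\in\Sigma[X]_{\le2|\alpha|}$. We also have
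$$\pm2x^\alpha x^\beta=(x^\alpha\pm x^\beta)^2-x^{2\alpha}-x^{2\beta}.$$
So every polynomial of degree at most $2\tilde k$ enters $\Sigma[X]_{\le2\tilde k}$ after a large constant is added. Thus $v$ satisfies (3) for large $M$.

Finally, let $x_0\in X\setminus X_u$, and choose a constraint $g$ of $X_u$ with $g(x_0)<0$. The polynomial $p=(1+g/|g(x_0)|)^2$ satisfies (4) and vanishes at $x_0$. ∎

### B.3 Proof of Proposition 3.3

Choose $A\ge1$ with $X\subset\{|x|<A\}$, and $p=C|x-x_0|^2$ with $p>1$ on $X_u$. Put
$$w_j=p(x)\,(A^2-|x|^2)\,|x|^{2j}.$$
By Putinar's theorem, $v=p+w_j$ satisfies the first two constraints of (3) at some order. It vanishes at $x_0$.

On $X$, the terms of $\mathcal Lv$ other than $\int_{|z|>3A}w_j(x+z)\,\nu(dz)$ sum to $O(j^2(4A)^{2j})$. The remaining integrand is nonpositive. It is at most $-c(5A)^{2j}$ on $\{|z|\ge6A\}$, which has positive $\nu$-measure. So $\mathcal Lv<0$ on $X$ for large $j$, and Putinar's theorem gives the third constraint. ∎

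## Appendix C: Proof of the Lower Bound

We add to the transition density a function $\psi(y)$ that does not depend on the current state. It will have vanishing moments while moving mass across the boundary of $X_u$.

### C.1 Geometry

Write $y=(y_1,z)$. For fixed $z$, the sections of $X$ and $X_u$ are unions of boundedly many points and intervals. Let $Z$ be the set of $z$ for which the section of $X_u$ has interior, and let $\alpha(z)$ be the infimum of that interior. Both $Z$ and $\alpha$ are bounded and semialgebraic, and $Z$ has positive measure by A4. For $n=1$, omit $z$.

For $s>0$, define
$$\Delta_t(s,z)=V_t(\alpha(z)+s,z)-V_t(\alpha(z)-s,z).$$
In each class, $\mathcal PV_{t+1}$ is continuous, and the probability of leaving $X$ in one step is at least some $c_0>0$ throughout $X$. For small $s$, the first point above lies in $X_u$ and the second does not. Hence $\Delta_t(0+,z)$ exists and is at least $c_0$.

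In N1 and N2, the transition law is Lipschitz in $x\in B$ for the total variation norm. So $\mathcal PV_{t+1}$ is Lipschitz on $B$, and $\Delta_t(\cdot,z)$ has uniformly bounded variation.

For $x\in X$ and $z\in Z$, the transition density at $(\alpha(z)+s,z)$ is at least $c\,W(s)$. In the three classes, we may take
$$W(s)=e^{-as^2}\ \text{ for some }a>0,\qquad W(s)=e^{-|s|/\sigma},\qquad W(s)=e^{-|s|^{3/4}}.$$

### C.2 Profiles with Vanishing Moments

We construct a real even Schwartz function $\Phi$ and a scale $\ell$ such that
$$|\Phi'|\le C\ell\,W,\qquad\int s^j\Phi'(s)\,ds=0\quad(0\le j\le2k). \tag{8}$$
In N1 and N2, $\Phi$ will also be uniformly bounded, with $\liminf_k\Phi(0)>0$ and $\Phi(s)\to0$ for each $s\ne0$. In all three cases, the moment conditions hold because the Fourier transform of $\Phi$ vanishes to order at least $2k$ at zero.

**Class N1.** Put $\ell=\sqrt k$ and
$$m_k=\int\xi^{2k}e^{-\xi^2/2}\,d\xi,\qquad H(s)=m_k^{-1}\int\xi^{2k}e^{-\xi^2/2+i\xi s}\,d\xi.$$
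From $m_k=(2k-1)m_{k-1}$ we get $\binom kjm_{k-j}\le m_k/j!$, and therefore
$$\int(\xi^2+\tau^2)^ke^{-\xi^2/2}\,d\xi\le e^{\tau^2}m_k.$$
Shift the contour for $H'$ by $i\tau$ with $\tau=s/3$. The Cauchy–Schwarz inequality and the last bound, at $k$ and $k+1$, give
$$|H'(s)|\le\sqrt{2k+1}\,e^{3\tau^2/2-\tau s}=\sqrt{2k+1}\,e^{-s^2/6}.$$
Choose $A$ with $A^2\ge6a$, and let $\Phi(s)=\int_A^{2A}H(us)\,du$. Then (8) holds, and $|\Phi|\le\Phi(0)=A$. Integrating first in $u$ gives
$$|\Phi(s)|\le\frac{2}{|s|\,m_k}\int|\xi|^{2k-1}e^{-\xi^2/2}\,d\xi\le\frac2{|s|\sqrt{2k-1}}.$$

**Class N2.** Put $\ell=\log k$ and
$$\Phi(s)=\int\tanh(\pi\sigma\ell\xi/4)^{2k}\,e^{-\xi^2+i\ell\xi s}\,d\xi.$$
Since $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|\le\pi/4$, shifting the contour by $\pm i/(\sigma\ell)$ proves the bound in (8). The power of $\tanh$ is bounded by one and converges almost everywhere to the indicator of $|\xi|>2/(\pi\sigma)$. Thus $\Phi(0)$ has a positive limit. Dominated convergence and the Riemann–Lebesgue lemma give $\Phi(s)\to0$ for $s\ne0$.

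**Class N3.** Take a nonzero, nonnegative, even, compactly supported function of Gevrey order $5/4$ that vanishes near zero. Its Fourier transform $\Phi_1$ satisfies $\Phi_1(0)>0$ and $|\Phi_1'(s)|\le Ce^{-c|s|^{4/5}}$. For any $\ell\ge1$, the function $\Phi(s)=\Phi_1(\ell s)$ satisfies (8) for every $k$.

### C.3 The Perturbed Kernel

Define
$$\psi(y)=-\frac{c_1}{\ell}\,I_Z(z)\,\Phi'(y_1-\alpha(z)),\qquad\mathcal Qv=\mathcal Pv+\int v\psi.$$
For small fixed $c_1>0$, (8) shows that $\mathcal Q$ is a Markov kernel with properties 1 and 2. Since $\Phi'$ is odd,
$$\int V_t\psi=\frac{c_1}{\ell}\int_Z\Big(-\int_0^\infty\Phi'(s)\Delta_t(s,z)\,ds\Big)dz.$$

In N1 and N2, integration by parts turns the inner expression into
$$\Phi(0)\Delta_t(0+,z)+\int_{(0,\infty)}\Phi\,d\Delta_t(\cdot,z).$$
The second term is uniformly bounded and tends to zero by dominated convergence.

In N3, the inner expression equals $-\int_0^\infty\Phi_1'(s)\Delta_t(s/\ell,z)\,ds$. It is bounded and tends to $\Phi_1(0)\Delta_t(0+,z)$ as $\ell\to\infty$, so we fix one large $\ell$.

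In every class, we conclude that $\int V_t\psi\ge c\,r_k$ for $1\le t\le T$ and all large $k$. Let $V^{\mathcal Q}_t$ solve (2) for $\mathcal Q$. Backward induction gives, on $X\setminus X_u$ and for $t<T$,
$$V_t^{\mathcal Q}=\mathcal QV^{\mathcal Q}_{t+1}\ge\mathcal QV_{t+1}\ge V_t+c\,r_k.$$
This is property 3. ∎

## Appendix D: Convergence of the Repaired Hierarchies

In both repaired programs, backward induction gives $v_t\ge V_t$ on all of $\mathbb R^n$. Hence $D_k,\widehat D_k\ge P^*$.

A solution of (5) also satisfies $v_t\ge V_t^{\mathcal Q}$ for the kernel of Theorem 4.1. With A6, this proves the lower bounds in Theorem 4.2. The upper bound in N3 follows from the feasible choice $v_t=1$. The other upper bounds require certificates.

### D.1 From Smooth Functions to Certificates

We use Jackson's theorem on a cube [18]: a function $u\in C^r(B)$ is uniformly within $C_rN^{-r}\|u\|_{C^r}$ of a polynomial of degree $N$.

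**Lemma D.1.** *Let $K=\{g_i\ge0\}\subset\operatorname{int}B$ be Archimedean, and fix $\theta<2/3$ and an integer $d\ge1$. For each $k$, take $\varepsilon\in[k^{-\theta},1]$, a smooth function $F$ on $B$, and a polynomial $p$ of degree at most $dk/2$. Suppose that:*

- *(a) the $2\varepsilon$-neighborhood of $K$ lies in $B$, and $\min_ig_i\le-c\varepsilon$ at points of $B$ farther than $\varepsilon$ from $K$;*
- *(b) $|\partial^\alpha F|\le C_\alpha\varepsilon^{-|\alpha|}$ on $B$ for all $\alpha$, and $F\ge\varepsilon$ within distance $\varepsilon$ of $K$;*
- *(c) $\sup_B|p-F|$ is negligible.*

*Then $p\in\Sigma[K]_{\le2dk}$ for all large $k$.*

Condition (a) follows from A5 when $\varepsilon\to0$. For a small constant $\varepsilon$, it follows from compactness alone.

*Proof.* Rescale so that $B=[-1,1]^n$. Take a smooth $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Set
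$$u_i=\sqrt{A/\varepsilon}\;\chi\big(g_i/(c\varepsilon)\big),\qquad H=F-\varepsilon/2-\sum_ig_iu_i^2.$$
For a large constant $A$, we have $\varepsilon/2\le H\le C/\varepsilon$ on $B$, and $H\ge1$ farther than $\varepsilon$ from $K$. The derivatives of $s\chi(s)^2$ of positive order are bounded, so $|\partial^\alpha H|\le C_\alpha\varepsilon^{-|\alpha|}$ for $|\alpha|\ge1$.

We claim that $|\nabla H|\le C\sqrt H/\varepsilon$. This is clear where $H\ge1$. Elsewhere, a step of length $\varepsilon\sqrt H$ against the gradient stays in $B$. Taylor's formula then gives $0\le H-\varepsilon\sqrt H|\nabla H|+CH$, which proves the claim.

Since $H\ge\varepsilon/2$, these bounds imply $|\partial^\alpha H|\le C_\alpha H\varepsilon^{-3|\alpha|/2}$ for all $\alpha$. With $u_0=\sqrt H$, the chain rule gives
$$\|u_i\|_{C^r}\le C_r\varepsilon^{-1/2-3r/2}\qquad(i\ge0).$$
Because $k\varepsilon^{3/2}\ge k^{1-3\theta/2}$, Jackson's theorem provides polynomials $q_i$ of degree at most $k/4$ for which $q_i-u_i$ is negligible on $B$. The polynomial
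$$e=p-\varepsilon/2-q_0^2-\sum_ig_iq_i^2$$
is then negligible on $B$ and has degree at most $dk/2+O(1)$.

Expand $e=\sum e_\alpha T_\alpha$ in tensor Chebyshev polynomials. There are $O(k^n)$ coefficients, each at most $2^n\sup_B|e|$ in size. So $\sum|e_\alpha|\le\varepsilon/2$ for large $k$, and $\varepsilon/2+e$ is a nonnegative combination of the polynomials $1\pm T_\alpha$. Now
$$2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_j\big(1-T_{\alpha_j}(x_j)^2\big)\prod_{l<j}T_{\alpha_l}(x_l)^2.$$
Each $1-T_{\alpha_j}(x_j)^2$ is a square times $1-x_j^2$, and $1-x_j^2$ belongs to $\Sigma[K]$ at a fixed degree by Putinar's theorem. This certifies $p$ in degree $dk+O(1)\le2dk$. ∎

### D.2 Convergence without Regularity

Fix $\eta>0$, and take $U_t=U_t^j$ from (7) with $J(U_0)\le P^*+\eta$. These functions satisfy $U_t\ge1$ on $X_u$ and $U_t\ge\mathcal PU_{t+1}$ on $X$. We will use
$$v_t=q_t^2+3\eta(T+1-t),\qquad\gamma=P^*+(3T+6)\eta.$$

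**Program (5).** If $\deg_\lambda f\le2$, then $\sup_{x\in X}\mathbb E\,e^{2a\|f(x,\lambda)\|_1}<\infty$ for some $a>0$. Bernstein's weighted approximation theorem [9] states that compactly supported continuous functions on $\mathbb R$ are limits of polynomials in the norm $\sup_y|u(y)|e^{-a|y|}$. Sums of tensor products extend this to $\mathbb R^n$ with the weight $e^{-a\|y\|_1}$.

Approximating $\sqrt{U_t}$ in this norm gives polynomials $q_t$ with $|q_t^2-U_t|\le\eta$ and $\mathcal P|q_t^2-U_t|\le\eta$ on $X$. The constraints on $X$, $X_u$ and $X_0$ then hold strictly. Putinar's theorem gives $D_k\le\gamma$ for large $k$.

**Truncated program.** Fix a nonnegative Schwartz function $\kappa$ of integral one whose Fourier transform is supported in the unit ball. Write $\kappa_\varepsilon(y)=\varepsilon^{-n}\kappa(y/\varepsilon)$. For a small fixed $\varepsilon$, the function $u_t=\sqrt{U_t}*\kappa_\varepsilon$ satisfies $|u_t^2-U_t|\le\eta$ everywhere.

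The Taylor polynomial of degree $N-1$ approximates $e^{i\xi\cdot y}$ with error at most
$$\big(e|y|/(\varepsilon N)\big)^N\qquad(|\xi|\le1/\varepsilon). \tag{9}$$
Take $N=\lfloor k/4\rfloor$, and let $q_t$ be the corresponding Taylor polynomial of $u_t$. For $x\in B$ and on $E_k$, $|f(x,\lambda)|$ is bounded by a power of $\log k$. So $q_t-u_t$ is negligible at all these points and on $B$. The probability of $E_k^c$ is negligible as well.

Each polynomial to be certified is therefore negligibly close on $B$ to a fixed smooth function that is positive on the relevant set. Lemma D.1, with a small constant scale, gives $\widehat D_k\le\gamma$ for large $k$.

Letting $\eta\to0$ proves both convergence statements.

### D.3 Rates

Assume A4–A6, with $f$ in N1 or N2. For $x\in B$, the transition densities are uniformly bounded. The function $\mathcal PV_{t+1}$ is Lipschitz on $B$ and, by A4, bounded away from zero. The scale $\varepsilon\to0$ is chosen in Step 2.

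**Step 1: band-limited majorants.** Let $\delta(y)$ be the distance to $\partial X\cup\partial X_u$, and put $\omega=(1+\delta/\varepsilon)^{-n-1}$. This boundary lies in a bounded part of an algebraic hypersurface, so $\operatorname{vol}\{\delta\le r\}\le C(r+r^n)$ by [17]. Hence $\int\omega\le C\varepsilon$.

The function $s_t=\sqrt{V_t}$ satisfies
$$|s_t(y')-s_t(y)|\le C|y'-y|+I_{\{|y'-y|\ge\delta(y)\}}.$$
For $|y'-y|\le\varepsilon$, the rapid decay of $\kappa$ and the Lipschitz property of $\delta$ give
$$|s_t*\kappa_\varepsilon(y')-s_t(y)|\le C(\varepsilon+\omega(y)),\qquad c\,\omega(y)\le\omega*\kappa_\varepsilon(y')\le C\omega(y).$$
For a large constant $A$, define $u_t=(s_t+A\omega)*\kappa_\varepsilon+A\varepsilon$. Then $|\partial^\alpha u_t|\le C_\alpha\varepsilon^{-|\alpha|}$, and
$$V_t(y)\le u_t(y')^2\le V_t(y)+C(\varepsilon+\omega(y))\qquad(|y'-y|\le\varepsilon). \tag{10}$$
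In particular, $\mathcal P(u_t^2)\le\mathcal PV_t+C\varepsilon$ on $B$. For $t<T$, $x\in X$ and $|x'-x|\le\varepsilon$, it follows that
$$u_t(x')^2\ge V_t(x)\ge\mathcal PV_{t+1}(x)\ge\mathcal P(u_{t+1}^2)(x')-C\varepsilon. \tag{11}$$

**Step 2: polynomial approximation.** We need real polynomials $q_t$ of degree at most $k/4$ such that $|q_t-u_t|$ and $\mathcal P|q_t-u_t|^2$ are negligible on $B$. The function $u_t-A\varepsilon$ is a superposition of exponentials $e^{i\xi\cdot y}$ with $|\xi|\le1/\varepsilon$ and total weight $O(\varepsilon^{-n})$. It suffices to approximate these exponentials uniformly in $\xi$ and take real parts.

*Class N1.* Here $\mathbb E|f(x,\lambda)|^{2N}\le(CN)^N$ on $B$. Take $N=\lfloor k/4\rfloor$ and $\varepsilon=A'/\sqrt k$ with $A'$ large. Then (9) is at most $2^{-N}$, both in $L_2$ and on $B$.

*Class N2.* The Meixner–Pollaczek polynomials, defined by
$$\sum_jM_j(y)\zeta^j=e^{y\arctan\zeta}/\sqrt{1+\zeta^2},$$
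are orthonormal for the density $1/(2\cosh(\pi y/2))$. Since $|\operatorname{Re}\arctan\zeta|\le\pi/4$ in the unit disk, Cauchy's estimate gives $|M_j|\le C\sqrt{j+1}$ on bounded intervals. Substituting $\zeta=i\tanh\xi$ yields
$$e^{i\xi y}=\frac1{\cosh\xi}\sum_jM_j(y)(i\tanh\xi)^j.$$
For $|\xi|\le\frac14\log k$, we have $|\tanh\xi|\le1-k^{-1/2}$. Truncation at degree $\lfloor k/(4n)\rfloor$ therefore has negligible error, both in $L_2$ and on bounded intervals.

After division by $\pi\sigma/2$, the coordinates of $f(x,\lambda)$ are independent, with densities at most $C/\cosh(\pi y/2)$. Products of the univariate approximants thus work with $\varepsilon=2\pi\sigma/\log k$.

*Truncated program.* Take $\varepsilon=k^{-\theta}$ with $0<\theta<2/3$. Approximation is needed only on $B$ and at the points reached on $E_k$. There $|y|\le C\log^2k$, so (9) is negligible. Truncation changes $\mathcal P(u_t^2)$ negligibly, because $u_t$ is bounded.

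**Step 3: certificates.** Set $v_t=q_t^2+A''(T+1-t)\varepsilon$, which is SOS. Up to negligible errors on $B$, the polynomials to be certified on $X_u$ and on $X$ are
$$u_t^2-1+A''(T+1-t)\varepsilon,\qquad u_t^2-\mathcal P(u_{t+1}^2)+A''\varepsilon.$$
For large $A''$, (10) and (11) show that these functions are at least $\varepsilon$ within distance $\varepsilon$ of the respective sets. Differentiating under the expectation gives the derivative bounds of Lemma D.1. That lemma supplies both certificates, with $d=1$ and $d=\max(1,\deg_xf)$ respectively.

In the worst-case problem, A6 gives $\omega\le C\varepsilon$ on $X_0$. By (10) and Lemma D.1, $P^*+C\varepsilon-v_0\in\Sigma[X_0]_{\le2k}$ for a large constant $C$. In the averaged problem, (10) and the bounded density give $\int v_0\,d\mu_0\le P^*+C\varepsilon$.

The error is therefore $O(\varepsilon)$ in each case, which completes the proofs of Theorems 4.2 and 4.3. ∎
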